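# Monotonicity of Certainty-Equivalence LQR in the Estimated Packet Loss Rate: One Input Versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Bernoulli packet loss channel with subcritical loss rate $q$, the certainty-equivalence (CE) linear quadratic regulator is designed from an estimate $\hat q$. We ask whether improving a stabilizing underestimate can destroy mean-square stability. For single-input systems of any order and with any positive definite weights, we prove that it cannot, provided that $q-\hat q\le\frac34(1-q)\sqrt{\hat q}$. In this range, stability is decided by an exact threshold, and the optimality gap of underestimates is monotone for initial states in the range of the input matrix. The constant $\frac34$ cannot be replaced by any number above $1$, because stability can be lost and regained arbitrarily often below $q^2$. With two inputs, no system-independent range of this kind exists: every finite union of closed intervals in $[0,q)$ is exactly the set of destabilizing estimates of some problem. Consequently, with one input, more channel samples can raise the probability of instability only by a vanishing, system-independent amount. With two inputs, this probability can alternate any prescribed number of times between nearly $0$ and nearly $\frac12$.

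**Index Terms.** LQR, packet loss, certainty equivalence, mean-square stability, monotonicity.

## I. Introduction

When control packets are lost at random, the best feedback gain depends on how often they are lost. The work [1] identifies a critical loss rate for Kalman filtering. The works [2], [3] solve the linear quadratic regulator (LQR) problem below the critical rate through a modified Riccati equation. These designs require the loss rate.

When the rate is unknown, it must be learned. The work [4] determines how many channel samples are needed to verify stability of a given loop, and [5] bounds the regret of an adaptive controller. The closest work is that of Zhang, Xu, Mo and Wang [6], who substitute an estimate $\hat q$ for the true rate $q$ in the modified Riccati equation. They prove that the resulting CE controller is stabilizing for all subcritical overestimates, and for underestimates whose error is below an explicit bound. They also observe in a numerical example that the optimality gap shrinks as $\hat q$ approaches $q$.

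The work [6] asks for the whole set of stabilizing estimates and approaches it through a threshold on the error. Beyond the scalar case, its conditions are only sufficient. This leaves a prior question, which to our knowledge has not been studied: *is the stabilizing set described by a threshold at all?* That is, if an underestimate is stabilizing, must every better one be stabilizing too? The answer decides whether one stability test certifies all better estimates, and whether more data can do harm. There is reason for doubt, since an example in [7] shows that stability of the lossless discounted LQR is not monotone in the discount factor.

The answer depends on the number of inputs. For $0<q<q_c$ and positive definite weights, our contributions are as follows.

1. For single-input systems, stability is monotone in $\hat q$ on $[q_0,q_c)$, where $q_0\in(q^2,\frac{16}{9}q^2]$ depends on $q$ alone (Theorem 2). This is our main result. No system-independent range can extend below $q^2$ (Theorem 3).
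2. For general systems, we determine all possible sets of destabilizing estimates. They are the finite unions of closed intervals in $[0,q)$, and two inputs suffice to realize each of them (Theorem 1).
3. With one input, increasing the sample size beyond $N$ raises the probability of instability by at most $4/\sqrt{Nq(1-q)}$. With two inputs, the increase can be nearly $\frac12$ at arbitrarily large $N$ (Theorems 4 and 5).
4. With one input and an initial state in the range of the input matrix, the optimality gap is nonincreasing over the stabilizing estimates in $[q_0,q]$ (Theorem 6).

The single-input analysis starts from two known tools. One is the return difference identity [8], whose modified Riccati version is tied to an $H_\infty$ bound, as in [9]. The other is the mean-square small-gain criterion [10], [11]. The new step is an integral inequality (Lemma 3) that gives the sign of the derivative of the true cost with respect to the estimate. Its proof adds real parts of analytic functions with zero mean, a device from the theory of conjugate functions [12], [13].

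Section II formulates the problem. Sections III, IV and V treat stability, sample size and performance. Section VI gives examples, and Section VII concludes.

*Notation:* $\rho(\cdot)$ is the spectral radius, and a matrix is Schur if its spectral radius is below $1$. Let $\mathbb U=\{z\in\mathbb C:|z|\ge1\}\cup\{\infty\}$. We write $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})\,d\theta$. A rational function is stable if it has no poles in $\mathbb U$, in which case $\int f=f(\infty)$.

## II. Preliminaries

### A. Problem Formulation

Consider the system and cost

$$x_{t+1}=Ax_t+\lambda_tBu_t,\qquad J=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+\lambda_tu_t^\top Ru_t\big),\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $B\ne0$ and $Q,R>0$. The variables $\lambda_t\in\{0,1\}$ are i.i.d., with $\mathbb P\{\lambda_t=0\}=q$. A closed loop is mean-square stable if $\mathbb E|x_t|^2\to0$ for every initial state. The critical rate $q_c$ is the supremum of the loss rates at which some static gain achieves this.

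**Assumption 1.** The true loss rate satisfies $0<q<q_c$.

We write $s$ for a value of the estimate $\hat q$, and set

$$p=1-q,\qquad \delta=q-s.$$

For $s\in[0,q_c)$, the modified Riccati equation

$$P=Q+A^\top PA-(1-s)A^\top PBW^{-1}B^\top PA,\qquad W=R+B^\top PB,\tag{2}$$

has a unique positive definite solution $P=P(s)$. The CE gain is

$$K=K(s)=-W^{-1}B^\top PA.\tag{3}$$

At loss rate $s$, this gain is mean-square stabilizing and optimal, with cost $x_0^\top Px_0$ [1]–[3].

For a loss rate $r$, define

$$A_K=A+BK,\qquad \mathcal L_r(X)=rA^\top XA+(1-r)A_K^\top XA_K.$$

Mean-square stability at rate $r$ is equivalent to $\rho(\mathcal L_r)<1$, and also to the existence of $X>0$ with $X=I+\mathcal L_r(X)$ [14]. Since $\mathcal L_r$ preserves the positive semidefinite cone, its spectral radius is an eigenvalue. The derivative of the right side of (2) with respect to $P$ is $\mathcal L_s$. Hence $P(s)$ and $K(s)$ are analytic, by the implicit function theorem.

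From now on, "stabilizing" refers to the true rate $q$. We study the *destabilizing set*

$$\mathcal Z=\{s\in[0,q_c):K(s)\text{ is not stabilizing}\}.$$

The proof of [6, Theorem 2] gives the identity

$$P-\mathcal L_q(P)=\mathcal C:=Q+K^\top(pR-\delta W)K.\tag{4}$$

Thus $\mathcal C>0$ implies that $K$ is stabilizing, and $\mathcal Z\subset[0,q)$. By continuity, $\mathcal Z$ is compact. Let $q_*=\max\mathcal Z$, with $q_*=-\infty$ if $\mathcal Z$ is empty.

### B. Motivating Example

Take $q=6/55$ and

$$A=\begin{bmatrix}3&0&0\\0&0&0\\0&1&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix},\quad Q=\operatorname{diag}(96,1,451),\quad R=\operatorname{diag}\big(1,\tfrac{451}{450}\big).\tag{5}$$

Section VI shows that $\mathcal Z=[0.02,0.04]$. The ordinary LQR gain, which ignores packet loss, is therefore stabilizing. The gain designed from the better estimate $0.03$ is not.

## III. Stability Analysis

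We first describe $\mathcal Z$ for general systems, and then show that a single input restricts it.

### A. General Results

**Theorem 1.** *Under Assumption 1, $\mathcal Z$ is a finite union of closed intervals in $[0,q)$, some of which may be points. Conversely, let $q\in(0,1)$, $k\ge1$ and*

$$0\le t_1\le t_2<t_3\le t_4<\dots<t_{2k-1}\le t_{2k}<q.$$

*Then there is a problem (1) with $m=2$, $n=4k+1$ and $q_c\ge\sqrt q$ for which $\mathcal Z=\bigcup_{j=1}^k[t_{2j-1},t_{2j}]$.*

*Proof.* By (2) and the Tarski–Seidenberg theorem [15], the compact set $\mathcal Z$ is semialgebraic. This proves the first statement.

For the converse, let $a=q^{-1/2}$ and $d=4k-1$. Take the state $x=(v,w,y_1,\dots,y_d)$, the inputs $(u_1,u_2)$, and the dynamics

$$v^+=aw+\lambda u_1,\qquad w^+=v+\mu\lambda u_2,\qquad y_1^+=\lambda u_2,\qquad y_{j+1}^+=y_j.$$

Here $\mu>0$ is small. For $c=(c_0,\dots,c_{2k-1})$, take the weights

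$$x^\top Qx=\mu^2v^2+w^2+|y|^2+2\mu w\sum_{j=0}^{2k-1}c_jy_{2j+1},\qquad R=\operatorname{diag}(\mu^2,1).$$

Write $c(t)=\sum_jc_jt^j$ and $f(s)=\prod_{j=1}^{2k}(s-t_j)$. Define the polynomial $c^0$, of degree $2k-1$, by

$$\frac q{q-s}+c^0(as)=\frac{q\,f(s)}{f(q)(q-s)}.\tag{6}$$

We keep $c$ in the closed unit ball around $c^0$, so that $Q>0$ for small $\mu$. The law $u_1=-aw$, $u_2=-v/\mu$ is mean-square stabilizing at every rate $r$ with $r^2a^2<1$. Hence $q_c\ge\sqrt q$.

Split the state into the groups $\mathcal G_1=(w,y_1,y_3,\dots,y_d)$ and $\mathcal G_2=(v,y_2,\dots,y_{d-1})$. Changing the sign of $\mathcal G_2$ and $u_1$ replaces $A$ by $-A$ and preserves $B,Q,R$, so it preserves (2). By uniqueness, $P$ is block diagonal with respect to the groups. Therefore $W$ is diagonal, and the CE input $u_j$ depends only on $\mathcal G_j$.

*Step 1: Estimates near $q$ are stabilizing, uniformly in $c$ and small $\mu$.* For $s\le q$, put $\sigma=s/q$ and $\Delta=1-\sigma$. At rate $s$, the law $u_1=-aw$, $u_2=-\mu v$ gives

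$$\mathbb E(v^+)^2=\sigma w^2,\qquad \mathbb E(w^+)^2\le(1-p\mu^2)v^2,\qquad \mathbb E(y_1^+)^2\le\mu^2v^2.$$

Its stage cost is at most $2\mu^2v^2+[1+(|c|^2+a^2)\mu^2]w^2+2|y|^2$. Fix $C\ge\max\{2+2d,|c|^2+a^2\}$ for all admissible $c$, and define $\pi_v,\pi_w,\bar P$ by

$$\pi_v=C\mu^2+(1-p\mu^2)\pi_w,\qquad \pi_w=1+C\mu^2+\sigma\pi_v,$$

$$x^\top\bar Px=\pi_vv^2+\pi_ww^2+2\sum_j(d+1-j)y_j^2.$$

Under this law, the expected decrease of $x^\top\bar Px$ is at least the stage cost. Optimality gives $P(s)\le\bar P$. Moreover,

$$\pi_v\le\frac{1+2C\mu^2}{\Delta+\sigma p\mu^2},\qquad \Delta\pi_w\le2+3C\mu^2.$$

The matrix $\mathcal C$ in (4) is block diagonal. Its $\mathcal G_2$ block is positive definite if $\delta W_{22}<p$. This holds for small $\Delta$ and $\mu$, because

$$\delta W_{22}\le(1+2d)\Delta+\mu^2(2+3C\mu^2).$$

For $x$ supported on $\mathcal G_1$, the bound $K^\top WK\le A^\top PA\le A^\top\bar PA$ gives

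$$x^\top\mathcal Cx\ge(1-2C\mu^2-\Delta\pi_v)w^2+(\tfrac12-2d\Delta)|y|^2.$$

Both coefficients are positive if $4C\Delta<(1-2C\mu^2)\sigma p$ and $4d\Delta<1$. Hence there is $\bar s\in(t_{2k},q)$ such that $\mathcal Z\subset[0,\bar s]$ for all admissible $c$ and all small $\mu$.

*Step 2: The gain on $[0,\bar s]$.* At $\mu=0$, equation (2) has the solution

$$x^\top Px=\frac q{q-s}(v^2+w^2)+\sum_j(d+1-j)y_j^2,$$

with $W>0$, $u_1=-aw$ and $u_2=0$. The nonzero eigenvalues of $\mathcal L_s$ are among $\pm\sqrt\sigma$ and $as$, which lie inside the unit circle. The implicit function theorem continues this positive definite solution analytically in $(s,c,\mu)$. By compactness, the expansions below are uniform in $s$ and $c$.

Differentiating (2) at $\mu=0$ gives $\partial_\mu P=\mathcal L_s(\partial_\mu P)+\partial_\mu Q$. The variation of $B$ contributes nothing, since $u_2=0$. In the unperturbed loop at rate $s$, after $2j$ steps, $y_{2j+1}$ equals the initial $y_1$ and the mean of $w$ has been multiplied by $(as)^j$. Hence $\partial_\mu P_{wy_1}=c(as)$ at $\mu=0$.

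The problem is invariant under $(\mu,y,u_2)\mapsto-(\mu,y,u_2)$. So the gain entries from $w$ to $u_1$ and from $y$ to $u_2$ are even in $\mu$, and the remaining entries are odd. The entry from $v$ to $u_2$ is $-(\mu P_{ww}+P_{wy_1})/W_{22}$. With $\tilde y=y/\mu$ and $\tilde x=(v,w,\tilde y)$, we obtain

$$u_1=-aw+O(\mu^2)\tilde x,\qquad \frac{u_2}\mu=-\kappa v+O(\mu^2)\tilde x,\qquad \kappa=\frac1{d+1}\Big[\frac q{q-s}+c(as)\Big].\tag{7}$$

*Step 3: Stability at the true rate.* In the coordinates $\tilde x$, the second-moment map at rate $q$ is analytic in $(s,c,\mu^2)$. At $\mu=0$ it is block triangular, and its nonzero eigenvalues $1,-1,\sqrt q$ are simple. Its spectral radius $\rho$ is itself an eigenvalue, so for small $\mu$ it is the analytic branch through $1$.

Normalize the corresponding eigenmatrix $\Sigma$ by $\Sigma_{vv}+\Sigma_{ww}=2$. Then $\Sigma_{vv}=1+O(\mu^2)$. By (7) and $qa^2=1$,

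$$\mathbb E\big[(v^+)^2+(w^+)^2\big]=v^2+w^2-2p\kappa\mu^2v^2+O(\mu^4)|\tilde x|^2.$$

Pairing this identity of quadratic forms with $\Sigma$ gives $\rho=1-p\kappa\mu^2+O(\mu^4)$. Thus $F(s,c,\mu)=(1-\rho)/\mu^2$ is analytic, $F(s,c,0)=p\kappa$, and $K(s)$ is stabilizing exactly when $F>0$.

*Step 4: Placing the zeros.* Require $F$ to vanish at $s=t_1,\dots,t_{2k}$, counted with multiplicity. At $\mu=0$, these $2k$ equations are affine in $c$ and are solved by $c^0$. Their linear part is invertible, by uniqueness of Hermite interpolation. They therefore have a solution $c(\mu)$ that tends to $c^0$.

The quotient $F(s,c(\mu),\mu)/f(s)$ is the divided difference of $F$ at $t_1,\dots,t_{2k},s$. It depends continuously on $F$ in the $C^{2k}$ norm [16]. By (6), it converges uniformly on $[0,\bar s]$ to

$$\frac{pq}{(d+1)f(q)(q-s)}>0.$$

For small $\mu$, the functions $F$ and $f$ thus have the same sign on $[0,\bar s]$. Together with Step 1, this gives $\mathcal Z=\{s:f(s)\le0\}$. ∎

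**Remark 1.** Multiplying $y$ and $u_2$ by $\mu$ removes $\mu$ from the dynamics. For given $q$ and $k$, one plant therefore realizes all these sets through the choice of $Q$ and $R$ alone. There is no conflict with the sufficient conditions of [6], which certify estimates above $q_*$.

### B. Results for Single-Input Systems

Let $q_0\in(0,q)$ be the solution of $q-q_0=\frac34p\sqrt{q_0}$, that is,

$$q_0=\frac1{64}\Big(\sqrt{9p^2+64q}-3p\Big)^2.\tag{8}$$

The function $(q-s)/(p\sqrt s)$ is decreasing. It equals $1$ at $s=q^2$ and is at most $\frac34$ at $s=\frac{16}9q^2$. Hence

$$q^2<q_0\le\tfrac{16}9q^2,\qquad q-q_0>\tfrac34qp.\tag{9}$$

**Theorem 2.** *Let $m=1$ and let Assumption 1 hold. If $q_0\le\hat q_1\le\hat q_2<q_c$ and $K(\hat q_1)$ is stabilizing, then so is $K(\hat q_2)$. Equivalently, for $\hat q\in[q_0,q_c)$, the CE controller is stabilizing if and only if $\hat q>q_*$.*

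The proof needs four lemmas, in all of which $m=1$. The first two are the known tools mentioned in Section I. For $K=K(s)$ and a rate $r$, define the mean dynamics and its transfer function by

$$A_r=A_K-rBK,\qquad H_r(z)=K(zI-A_r)^{-1}B.$$

When $A_r$ is Schur, also define

$$M_r=\sum_{t\ge0}(A_r^t)^\top K^\top KA_r^t,\qquad h_r=B^\top M_rB=\int|H_r|^2.$$

**Lemma 1.** *The loop is mean-square stable at rate $r$ if and only if $A_r$ is Schur and $r(1-r)h_r<1$. In that case, with $\nu_r=[1-r(1-r)h_r]^{-1}$, the solution of $X=Y+\mathcal L_r(X)$ satisfies*

$$B^\top XB=\nu_r\sum_{t\ge0}(A_r^tB)^\top YA_r^tB.\tag{10}$$

*If $Y=K^\top K$, then $X=\nu_rM_r$.*

*Proof.* Mean-square stability forces the mean to converge, so $A_r$ must be Schur. We have

$$\mathcal L_r(X)=A_r^\top XA_r+r(1-r)(B^\top XB)K^\top K.$$

For Schur $A_r$, the equation $X=Y+\mathcal L_r(X)$ is therefore equivalent to

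$$X=\sum_{t\ge0}(A_r^t)^\top YA_r^t+r(1-r)(B^\top XB)M_r.$$

Multiplying by $B^\top$ and $B$ gives a scalar equation for $B^\top XB$. For $Y=I$, it shows that a positive definite solution exists exactly when $r(1-r)h_r<1$. Solving it gives the remaining statements. ∎

**Lemma 2.** *If $x\in\mathbb C^n$ and $z,w\in\mathbb C$ satisfy $zx=A_Kx+Bw$, then*

$$x^*Qx+(|z|^2-1)x^*Px+R|Kx+w|^2=W\big(|w|^2-s|Kx|^2\big).\tag{11}$$

*Consequently, if $s\ge q^2$, then $A_q$ is Schur and, on the unit circle,*

$$s|H_q|^2\le|1-qH_q|^2.\tag{12}$$

*Proof.* Equations (2) and (3) give $B^\top PA_K=-RK$ and

$$P=Q+A_K^\top PA_K+(R+sW)K^\top K.$$

Expanding $(zx)^*P(zx)$ now gives (11). An eigenvector of $A_q$ corresponds to $w=-qKx$. If its eigenvalue had $|z|\ge1$, the left side of (11) would be positive and the right side nonpositive. For (12), take $x=(zI-A_q)^{-1}B$ and $w=1-qH_q(z)$. ∎

The next lemma is the key inequality. Subscripts $1$ and $2$ denote real and imaginary parts.

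**Lemma 3.** *Let $\chi$ and $\xi$ be stable rational functions with $\chi(\infty)=0$ and $|\xi-3|\le3$ on the unit circle. Suppose that $\alpha\ge0$ and $\tau\in\mathbb R$ satisfy*

$$\int\big[\alpha+(1+\alpha)\xi_1+|\xi|^2\big](\chi_1-\tau)=0.\tag{13}$$

*Then*

$$\mathcal I:=\int(\chi_1-\tau)\operatorname{Re}\big[\chi(1+\bar\xi)\big]\ge0.$$

*Proof.* The functions $\chi$, $\chi^2$ and $\chi^2\xi$ have zero mean. Hence

$$\int\chi_1=0,\qquad \int\big[(\xi_1-6)(\chi_1^2-\chi_2^2)-2\xi_2\chi_1\chi_2\big]=0.$$

Add the second integral to $8\mathcal I$ and put $y=3\chi_1-4\tau$. Expanding gives

$$8\mathcal I=\int T_0+16\tau\int\xi_1(\chi_1-\tau),$$

where

$$T_0=2\chi_1^2+\xi_1y^2+2\xi_2y\chi_2+(6-\xi_1)\chi_2^2.$$

Let $v=6\xi_1-|\xi|^2$, which is nonnegative by hypothesis. The quadratic form in $(y,\chi_2)$ has trace $6$ and determinant $v$, so $T_0\ge0$.

The weight in (13) equals $\alpha+(7+\alpha)\xi_1-v$. Thus

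$$(7+\alpha)\int\xi_1(\chi_1-\tau)=\alpha\tau+\int v(\chi_1-\tau).$$

Since $16\tau(\chi_1-\tau)=3\chi_1^2+2\chi_1y-y^2$, we obtain

$$8(7+\alpha)\mathcal I=16\alpha\tau^2+\alpha\int T_0+\int\big[7T_0+v(3\chi_1^2+2\chi_1y-y^2)\big].$$

It suffices to show that the last integrand is nonnegative. This is clear where $v=0$. Where $v>0$, we have $0<\xi_1<6$ and $v\le6\xi_1$. Minimizing over $\chi_2$ gives

$$T_0\ge2\chi_1^2+\frac{vy^2}{6-\xi_1}\ge v\Big(\frac{\chi_1^2}{3\xi_1}+\frac{y^2}{6-\xi_1}\Big).$$

The integrand is therefore at least

$$v\Big[\Big(3+\frac7{3\xi_1}\Big)\chi_1^2+2\chi_1y+\frac{1+\xi_1}{6-\xi_1}\,y^2\Big].$$

The two diagonal coefficients are positive, and their product is at least $\frac7{18}(1+\xi_1^{-1})(1+\xi_1)\ge\frac{14}9>1$. The form is thus positive definite. ∎

For a stabilizing $K(s)$, let $X(s)$ be its cost matrix at the true rate:

$$X=Q+pRK^\top K+\mathcal L_q(X).\tag{14}$$

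Subtracting (4) and applying Lemma 1 gives

$$X=P+\delta W\nu_qM_q.\tag{15}$$

**Lemma 4.** *Under Assumption 1, if $s\in[q_0,q)$ and $K(s)$ is stabilizing, then $\frac d{ds}B^\top X(s)B\le0$.*

*Proof.* *Step 1: The derivative as an inner product.* A dot denotes $d/ds$. Put $f_r=B^\top M_rA_K$ for $r\in\{s,q\}$. Differentiating (2) gives $\dot P=WK^\top K+\mathcal L_s(\dot P)$, so $\dot P=W\nu_sM_s$. Differentiating $RK+B^\top PA_K=0$ then gives $\dot K=-\nu_sf_s$.

By (15), $RK+B^\top XA_K=\delta W\nu_qf_q$. Differentiating (14) therefore gives

$$\dot X=\mathcal L_q(\dot X)-p\delta W\nu_s\nu_q\,(f_s^\top f_q+f_q^\top f_s).$$

Define

$$\Phi_r=f_r(zI-A_r)^{-1}B,\qquad \chi=f_s(zI-A_q)^{-1}B.$$

These functions are stable, have real coefficients and vanish at infinity. By (10) and Parseval's identity,

$$B^\top\dot XB=-2p\delta W\nu_s\nu_q^2\int\chi\,\overline{\Phi_q}.\tag{16}$$

We must show that the integral is nonnegative.

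*Step 2: Expressing $\Phi_q$ through $\chi$.* For $j\ge0$, the coefficient of $z^{-j}$ in the Fourier series of $|H_r|^2$ is $B^\top M_rA_r^jB$. Since $A_K=A_r+rBK$, it follows that on the unit circle

$$2\operatorname{Re}\Phi_r=|H_r|^2-h_r(1-2r\operatorname{Re}H_r).\tag{17}$$

Write $G=H_q$ and $D=1-\delta G$. From $A_q=A_s-\delta BK$ we get $(zI-A_q)^{-1}B=D\,(zI-A_s)^{-1}B$. Hence $G=DH_s$ and $\chi=D\Phi_s$. Define

$$\Omega=|D|^2-2s\operatorname{Re}(G\bar D)=|1-qG|^2-s^2|G|^2.$$

By (12) and $0<s<1$, we have $\Omega>0$. Apply (17) at $r=s$, multiplied by $|D|^2$, and at $r=q$. This gives

$$2\operatorname{Re}(\chi\bar D)=|G|^2-h_s\Omega,\qquad 2\operatorname{Re}\Phi_q=\eta|G|^2-h_q\Omega,$$

where $\eta=1+(q^2-s^2)h_q>0$. Thus $\operatorname{Re}\Phi_q-\eta\operatorname{Re}(\chi\bar D)$ is a constant multiple of $\Omega$.

Choose $\tau$ so that $\int\Omega(\chi_1-\tau)=0$. Since $\int\chi\Phi_q=\int\Phi_q=0$,

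$$\int\chi\,\overline{\Phi_q}=2\int(\chi_1-\tau)\operatorname{Re}\Phi_q=2\eta\int(\chi_1-\tau)\operatorname{Re}(\chi\bar D).\tag{18}$$

*Step 3: Applying Lemma 3.* As $s>q^2$, inequality (12) places $G$ in the disc with diameter $[-1/(\sqrt s-q),\,1/(\sqrt s+q)]$. So $D$ lies in the disc with diameter $[D_-,D_+]$, where

$$D_-=\frac{\sqrt s+s}{\sqrt s+q},\qquad D_+=\frac{\sqrt s-s}{\sqrt s-q},\qquad \frac{D_+}{D_-}=\frac{p\sqrt s+\delta}{p\sqrt s-\delta}\le7.$$

The last inequality is the hypothesis $\delta\le\frac34p\sqrt s$. Hence $\xi=D/D_--1$ satisfies $|\xi-3|\le3$.

Put $\alpha=1-2s/[(q+s)D_-]$. Then $\alpha\ge0$, because

$$D_-=1-\frac\delta{q+\sqrt s}\ge1-\frac\delta{q+s}=\frac{2s}{q+s}.$$

Using $\delta G=1-D$, we find

$$\delta\Omega=(q+s)|D|^2-2s\operatorname{Re}D=(q+s)D_-^2\big[\alpha+(1+\alpha)\xi_1+|\xi|^2\big].$$

So (13) holds. By Lemma 3, the right side of (18) is $2\eta D_-\mathcal I\ge0$. ∎

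*Proof of Theorem 2.* Suppose that $\hat q_1\ge q_0$ is stabilizing and that $\mathcal Z$ contains a larger point. Let $s'$ be the smallest such point. It exists because $\mathcal Z$ is compact, and $s'<q$.

By Lemma 2, $A_q$ is Schur for all $s\in[\hat q_1,s']$, so $h_q$ is continuous there. By Lemma 1, $qph_q<1$ on $[\hat q_1,s')$ and $qph_q=1$ at $s'$. Equation (15) then gives $B^\top X(s)B\to\infty$ as $s\uparrow s'$. This contradicts Lemma 4. ∎

**Remark 2.** For a given $q$, one stability test at $q_0$ either certifies all of $[q_0,q_c)$ or shows that $q_*\in[q_0,q)$. In the second case, bisection finds $q_*$. Theorem 1 shows that this procedure is invalid with two inputs.

### C. Limits of the Single-Input Result

The condition $\hat q\ge q^2$ is the same as $q-\hat q\le p\sqrt{\hat q}$. The next theorem therefore shows that, for every $q$, the constant $\frac34$ cannot be replaced by a number above $1$.

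**Theorem 3.** *Let $q\in(0,1)$, $k\ge1$ and $0<s_-<s_+<q^2$. There are a single-input problem with nilpotent $A$, so that $q_c=1$, and stabilizing estimates $s_0<\dots<s_k$ in $[s_-,s_+]$, such that every interval $(s_{j-1},s_j)$ meets $\mathcal Z$.*

*Proof.* Throughout, $s\in[s_-,s_+]$. The idea is to choose the weights so that a narrow part of the Nyquist plot turns around the origin as $s$ varies.

*Step 1: Reduction to a frequency weight.* Let $A$ be the $n\times n$ lower shift and let $B$ be the first unit vector. Then $x(z):=(zI-A)^{-1}B=(z^{-1},\dots,z^{-n})^\top$. On the unit circle, put $g=R+x^*Qx$.

Every positive even trigonometric polynomial $g$ arises in this way for some $n$. Indeed, for small $R>0$, the Fejér–Riesz theorem gives a real vector $c$ with $g-2R=|c^\top x|^2$, and we take $Q=cc^\top+(R/n)I$.

Define

$$S_s=1+(1-s)H_s=\frac{z^n}{\det(zI-A_s)}=\frac1{1-(1-s)Kx(z)}.$$

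This function has no zeros or poles in $\mathbb U$, and $S_s(\infty)=1$. Identity (11) with $w=1-Kx$, and the mean value property, give

$$|S_s|^{-2}=s+(1-s)\frac gW,\qquad \int\log\Big(s+(1-s)\frac gW\Big)=0.\tag{19}$$

The second equation determines $W$, and the first then determines $S_s$. We use (19) to define a zero-free analytic function $S_s[g]$, equal to $1$ at infinity, for every positive even $g\in C^1$. Harmonic conjugation is bounded from $C^1$ to $C^0$ [17]. So $S_s[g]$ depends continuously on $(s,g)$, in the uniform norm on $\mathbb U$.

Put $\ell_s=p/(q-s)$ and $\ell_0=p/q$. Since $0<s<q^2$, we have $\ell_0<\ell_s<s^{-1/2}$. From $A_q=A_s-\delta BK$,

$$\frac{\det(zI-A_q)}{\det(zI-A_s)}=\frac\delta{1-s}(S_s+\ell_s),\qquad H_q=\frac{S_s-1}{\delta(S_s+\ell_s)}.\tag{20}$$

*Step 2: A profile on the real line.* For a smooth, compactly supported real function $u$, let

$$\mathcal O[u](\omega)=\exp\Big(\frac1{\pi i}\int_{\mathbb R}\frac{u(t)}{t-\omega}\,dt\Big),\qquad \operatorname{Im}\omega>0.$$

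This function extends continuously to the closed half-plane. It has modulus $e^u$ on $\mathbb R$ and equals $1$ at infinity.

Choose $\gamma_->0$ small and $\gamma_+$ large so that, for all $s\in[s_-,s_+]$,

$$[s+(1-s)\gamma_-]^{-1/2}>\ell_s,\qquad [s+(1-s)\gamma_+]^{-1/2}<\ell_0/2.$$

For $T>1$, let $b$ be smooth and supported in $[\frac12,2T]$, with $0\le b\le1$ and $b=1$ on $[1,T]$. Put

$$u_s^b=-\frac12\log\Big(1+\frac b{\gamma_++s/(1-s)}\Big),\qquad \psi(s)=-\frac1\pi\int_0^\infty u_s^b(t)\,\frac{dt}t.$$

Then $\mathcal O[u_s^b](0)=e^{i\psi(s)}$. The function $\psi$ is strictly decreasing, and $\psi(s_-)-\psi(s_+)$ is at least a positive constant times $\log T$. Fix $T$ so large that $\psi$ takes consecutive multiples of $2\pi$ at some points $s_0<\dots<s_k$. By continuity, there is $\Lambda>2T$ such that every $\mathcal O[u_{s_j}^b](\omega)$ has principal argument in $[-\pi/4,\pi/4]$ when $|\omega|\le1/\Lambda$ or $|\omega|\ge\Lambda$.

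Next choose a smooth, positive, even function $\gamma_0$ with $|t\gamma_0'(t)/\gamma_0(t)|\le1$. Let it equal $\gamma_-$ near $0$, $\gamma_+$ on $1/\Lambda\le|t|\le\Lambda$, and $1$ near infinity. This is possible because the transitions can be made arbitrarily long in $\log|t|$.

For $u_s^0=-\frac12\log[s+(1-s)\gamma_0]$, we have $|t\,\partial_tu_s^0|\le\frac12$. Bode's gain–phase formula [18] gives, for real $\omega$,

$$\big|\arg\mathcal O[u_s^0](\omega)\big|=\frac1\pi\Big|\int_{\mathbb R}\frac{u_s^0(\omega e^t)-u_s^0(\omega)}{\sinh t}\,dt\Big|\le\frac1{2\pi}\int_{\mathbb R}\frac{t\,dt}{\sinh t}=\frac\pi4.$$

The argument is zero at $\omega=0$.

Let $\gamma=\gamma_0+b$ and

$$O_s=\mathcal O\big[-\tfrac12\log(s+(1-s)\gamma)\big]=\mathcal O[u_s^0]\,\mathcal O[u_s^b].$$

On the real line, $|O_{s_j}|<\ell_0/2$ for $1/\Lambda\le|\omega|\le\Lambda$, and $\operatorname{Re}O_{s_j}\ge0$ elsewhere. By the minimum principle,

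$$\operatorname{Re}O_{s_j}\ge-\ell_0/2\quad\text{on the closed half-plane}.\tag{21}$$

Also, for all $s\in[s_-,s_+]$,

$$O_s(0)=|O_s(0)|\,e^{i\psi(s)},\qquad |O_s(0)|>\ell_s.\tag{22}$$

*Step 3: Transfer to the unit circle.* The map $\phi_\varepsilon(z)=\frac i\varepsilon\,\frac{z-i}{z+i}$ sends $\mathbb U$ onto the closed upper half-plane, including infinity. It satisfies $\phi_\varepsilon(i)=0$, and $|\phi_\varepsilon(z)|\ge1/\varepsilon$ for $\operatorname{Im}z\le0$. On the circle, put

$$g_\varepsilon(z)=\gamma(\phi_\varepsilon(z))\,\gamma(\phi_\varepsilon(\bar z)).$$

For small $\varepsilon$, at most one factor differs from $1$ at each point. The functions $g_\varepsilon$ are smooth, even, and uniformly bounded above and away from zero. They equal $1$ outside a set whose measure tends to zero. Hence the solution $W$ of (19) tends to $1$, uniformly in $s$.

Let $\tilde s=s/[s+(1-s)/W]$, which tends to $s$. Comparing moduli on the circle and values at infinity gives

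$$S_s[g_\varepsilon](z)=\frac{O_{\tilde s}(\phi_\varepsilon(z))\,\overline{O_{\tilde s}(\phi_\varepsilon(\bar z))}}{|O_{\tilde s}(i/\varepsilon)|^2}.$$

The Fejér means of $g_\varepsilon$ are positive even trigonometric polynomials that converge to it in $C^1$. Replace $g_\varepsilon$ by a sufficiently close one. By Step 1, we obtain problems of the form (1) for which, as $\varepsilon\to0$,

$$\sup_{s\in[s_-,s_+]}\ \sup_{z\in\mathbb U,\ \operatorname{Im}z\ge0}\big|S_s(z)-O_s(\phi_\varepsilon(z))\big|\to0.\tag{23}$$

The values for $\operatorname{Im}z\le0$ follow by conjugation.

*Step 4: Stability and instability.* By (21) and (23), for small $\varepsilon$,

$$\operatorname{Re}(S_{s_j}+\ell_{s_j})\ge\ell_0/4\quad\text{on }\mathbb U.\tag{24}$$

Dominated convergence also gives $\int|S_{s_j}-1|^2\to0$. By (20), at $s=s_j$ the matrix $A_q$ is Schur and $h_q\to0$. By Lemma 1, each $s_j$ is stabilizing for small $\varepsilon$.

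Suppose that all of $[s_{j-1},s_j]$ were stabilizing. By (20), $S_s(z)+\ell_s$ would have no zeros on $[s_{j-1},s_j]\times\mathbb U$. It would then have a continuous argument that vanishes at $z=\infty$. By (24), this argument lies in $(-\pi/2,\pi/2)$ at both $s_{j-1}$ and $s_j$. Its change along $z=i$ is thus less than $\pi$ in magnitude.

However, (22) shows that the argument of $O_s(0)+\ell_s$ changes by exactly $-2\pi$ over this interval. By (23), the change for $S_s(i)+\ell_s$ tends to $-2\pi$. This is a contradiction for small $\varepsilon$. ∎

## IV. Sample Size Analysis

As in [6], let $\hat q_N$ be the fraction of losses among $N$ independent channel samples. Define the probability of designing a destabilizing controller,

$$\beta(N)=\mathbb P\{\hat q_N\in\mathcal Z\}.$$

This excludes the event $\hat q_N\ge q_c$, on which no CE controller is designed. With one input, $\beta(N)$ is a binomial tail up to a system-independent error.

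**Theorem 4.** *Let $m=1$ and let Assumption 1 hold. For all $N\ge1$,*

$$0\le\mathbb P\{\hat q_N\le q_*\}-\beta(N)\le\exp\big(-\tfrac98Nq^2p^2\big).$$

*Moreover, $\beta(N')\le\beta(N)+4/\sqrt{Nqp}$ for all $N'\ge N$.*

*Proof.* Theorem 2 gives

$$\{\hat q_N\in\mathcal Z\}\subset\{\hat q_N\le q_*\}\subset\{\hat q_N\in\mathcal Z\}\cup\{\hat q_N<q_0\}.$$

The first claim follows from Hoeffding's inequality and (9).

For the second, Markov's inequality and (9) give

$$\mathbb P\{\hat q_N<q_0\}\le\frac{\mathbb E|\hat q_N-q|}{q-q_0}\le\frac4{3\sqrt{Nqp}}.$$

Let $\Psi$ be the standard normal distribution function. The Berry–Esseen theorem holds with constant $1$ [19], so

$$\Big|\mathbb P\{\hat q_N\le q_*\}-\Psi\Big((q_*-q)\sqrt{N/(qp)}\Big)\Big|\le\frac1{\sqrt{Nqp}}.$$

Since $q_*<q$, the normal term is nonincreasing in $N$. Using this bound at $N$ and $N'$ gives $\beta(N')\le\beta(N)+(2+\frac43)/\sqrt{Nqp}$. ∎

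No such vanishing, system-independent bound holds with two inputs.

**Theorem 5.** *Let $q\in(0,1)$, $\varepsilon\in(0,\frac12)$ and $k,N_0\ge1$. There are a two-input problem satisfying Assumption 1 and sample sizes $N_0<N_1<\dots<N_{2k}$ such that, for $j=1,\dots,2k$,*

$$\beta(N_j)<\varepsilon\ \text{ for odd }j,\qquad \beta(N_j)>\tfrac12-\varepsilon\ \text{ for even }j,\qquad \mathbb P\{\hat q_{N_j}\ge q_c\}<\varepsilon.$$

*Proof.* Choose $L>1$ with $\Psi(L)-\Psi(1/L)>(1-\varepsilon)/2$, and put

$$I_N=\big[q-L\sqrt{qp/N},\ q-L^{-1}\sqrt{qp/N}\big].$$

For all large $N$, we have $I_N\subset[0,q)$, and the central limit theorem gives

$$\mathbb P\{\hat q_N\in I_N\}>\frac{1-\varepsilon}2,\qquad \mathbb P\{\hat q_N<q\}<\frac{1+\varepsilon}2,\qquad \mathbb P\{\hat q_N\ge\sqrt q\}<\varepsilon.$$

Take $N_1$ large and $N_{j+1}>L^4N_j$, so that the intervals $I_{N_j}$ are disjoint. By Theorem 1, the union of those with even $j$ is the set $\mathcal Z$ of a two-input problem with $q_c\ge\sqrt q$. For even $j$, the claim is immediate. For odd $j$,

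$$\beta(N_j)\le\mathbb P\{\hat q_{N_j}<q\}-\mathbb P\{\hat q_{N_j}\in I_{N_j}\}<\varepsilon.\qquad∎$$

## V. Performance Analysis

The work [6] proves that the optimality gap tends to zero as $\hat q\to q$. With one input, the convergence from below is monotone when the initial state is produced by an impulse at the actuator.

**Theorem 6.** *Let $m=1$, let Assumption 1 hold, and let $x_0=B\zeta$, where $\zeta$ is independent of the losses and $0<\mathbb E\zeta^2<\infty$. On the interval $\{s\in[q_0,q]:s>q_*\}$, the optimality gap of $K(s)$ equals*

$$\mathbb E\zeta^2\Big[B^\top\big(P(s)-P(q)\big)B+\frac{(q-s)Wh_q}{1-qph_q}\Big],$$

*where $W$ and $h_q$ are evaluated at the estimate $s$. The gap is nonincreasing on this interval. If $q_*\ge q_0$, it tends to infinity as $s\downarrow q_*$.*

*Proof.* The gap is $\mathbb E\zeta^2\,B^\top[X(s)-P(q)]B$. The formula follows from (15), and monotonicity follows from Lemma 4. If $q_*\ge q_0$, then $A_q$ is Schur at $s=q_*$ by Lemma 2. Lemma 1 and continuity give $qph_q\to1$ as $s\downarrow q_*$. ∎

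## VI. Examples

**Example 1.** We verify the claim made for (5). Equation (2) has the solution $P=\operatorname{diag}(P_1,\,2+450s,\,451)$, where

$$P_1=96+9P_1\Big[s+(1-s)\frac\varrho{\varrho+P_1}\Big],\qquad \varrho=3(1+150s).\tag{25}$$

A positive solution exists exactly when $s<q_c=1/9$.

The closed loop is triangular, and only the first state has nonzero diagonal dynamics. That state is multiplied by $3$ after a loss and by $3\varrho/(\varrho+P_1)$ otherwise. At $q=6/55$, mean-square stability is therefore equivalent to $3\varrho/(\varrho+P_1)<1/7$, that is, to $P_1>20\varrho$.

The right side of (25), divided by $P_1$, is decreasing in $P_1$. So $P_1>20\varrho$ is equivalent to

$$96>\tfrac{80}7\varrho(1-15s),\qquad\text{that is,}\qquad (s-0.02)(s-0.04)>0.$$

Hence $\mathcal Z=[0.02,0.04]$. Here $q_0\approx0.0184$, so by Theorem 2 no single-input problem has this destabilizing set at the same loss rate.

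**Example 2.** The table evaluates (8). Single-input monotonicity always holds above $q_0$ and can fail below $q^2$.

| $q$ | 0.1 | 0.2 | 0.5 | 0.9 |
|---|---|---|---|---|
| $q_0$ | 0.0156 | 0.0569 | 0.2960 | 0.8316 |
| $q^2$ | 0.01 | 0.04 | 0.25 | 0.81 |

At $q=0.1$, Theorem 2 covers underestimation by a factor of up to $6.4$, for every single-input problem with $q_c>0.1$.

## VII. Conclusion

With one input, improving a stabilizing underestimate of the loss rate preserves stability whenever $q-\hat q\le\frac34(1-q)\sqrt{\hat q}$. With two inputs, the destabilizing estimates can form any finite union of closed intervals below $q$, and more channel samples can make instability much more likely. Two questions remain open. We have located the best single-input constant in $[\frac34,1]$ but have not determined it. We have also proved monotonicity of the cost only for underestimates and for initial states in the range of $B$.
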